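# PayGo: Pruning During Verification Nearly Replaces a Route Oracle in Offloaded MoE Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When the experts of a mixture-of-experts (MoE) model are offloaded, the time to verify a draft tree depends on routes that are unknown until the target runs. Cost-aware selectors obtain these routes from an oracle or a predictor. We determine, up to lower-order factors, how much this knowledge can be worth. The benchmark is the fastest decoder that knows every route and verifies at most $K$ nodes per cycle. Without routes, the best competitive ratio of a decoder that fixes its tree before verification is $\Theta(\log K/\log\log K)$. We propose PayGo, which instead prunes the tree as the target's routers reveal their choices. PayGo is lossless, uses no predictor and no search over subtrees, and has ratio $O(\log\log K\cdot\log\log\log K)$. Every decoder without advance routes, even a randomized one, has ratio $\Omega(\log\log K/\log\log\log K)$. The results concern total decoding time. They assume calibrated draft probabilities, but nothing about the routes or the dependence between cycles. With a larger expert cache, PayGo has the same guarantee against an oracle that also manages its cache optimally.

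## 1 Introduction

Speculative decoding verifies a tree of draft tokens in one target pass (Leviathan et al., 2023; Li et al., 2025). In an offloaded MoE model, that pass loads every expert that any of the tokens selects. These additional loads account for most of the gap between ideal and realized speedup (Li et al., 2027). SpecFit (Cao et al., 2026) responds by choosing the subtree with the best ratio of expected tokens to expert-union cost.

Such a choice needs the routes, and computing the routes means running the target. SpecFit reads them from an atlas prepared outside the timed run and leaves the training of a predictor open. Amankulov and Mamatin (2026) likewise study an offline oracle and leave the online policy open. This raises a basic question: how much of an oracle's speed can be reached with no advance knowledge of routes?

Almost all of it can, in the asymptotic sense of Table 1. Each router announces its choices before that layer's experts are loaded, so a decoder can drop a branch when the branch turns out to be expensive. The difficulty is that the cost of earlier layers is then lost, while the cost of later layers is still hidden.

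**Table 1.** Best worst-case ratio of expected decoding time to that of the optimal route oracle.

| Decoder without advance routes | Lower bound | Upper bound |
|---|---|---|
| Tree fixed before the pass | $\Omega(\log K/\log\log K)$ | $O(\log K/\log\log K)$ |
| Tree pruned during the pass | $\Omega(\log\log K/\log\log\log K)$ | $O(\log\log K\cdot\log\log\log K)$ |

Our contributions are as follows:

- We give a pruning rule that spends a prescribed budget and competes with all cheaper subtrees at once (Proposition 1).
- We build from it a deterministic decoder, PayGo, and bound its total time against the optimal oracle, without and with an expert cache (Theorems 1 and 2).
- We show that pruning improves the best possible ratio exponentially (Theorem 3), and that PayGo's ratio is optimal up to a factor $O((\log\log\log K)^2)$ (Theorem 4).

## 2 Background

This section fixes the model. Logarithms are to base 2.

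**Texts.** Token prefixes form a finite rooted tree, and the target's output is a root-to-leaf path $X$. For a descendant $v$ of $u$, let $p(v\mid u)$ be the product of the draft probabilities along the path from $u$ to $v$. SpecFit treats these products as commit probabilities. We make this an assumption: for any fixed routes, $X$ has law $p$. The distributions at different nodes are arbitrary.

**Verification cost.** In layer $\ell\le L$, node $v$ selects a set $E_\ell(v)$ of $k$ out of $N$ experts. These sets are arbitrary. Verifying a nonempty set $S$ of nodes takes time

$$T(S)=b+\gamma|S|+\beta\sum_{\ell=1}^{L}\Bigl|\bigcup_{v\in S}E_\ell(v)\Bigr|.\tag{1}$$

This is SpecFit's cost with an affine intercept. Here $b>0$ is the overhead of a pass, $\gamma\ge0$ covers drafting and computation per node, and $\beta\ge 0$ is the time to load an expert. We choose units so that $b=1$. The function $T$ is monotone and subadditive.

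**Cycles.** A cycle starts at a *root* $u$, the first unverified node of $X$. The decoder chooses a subtree $S_0$ rooted at $u$ with at most $K$ nodes. In layer $\ell$ it sees $E_\ell(v)$ for all $v\in S_{\ell-1}$ and keeps an ancestor-closed, possibly empty, set $S_\ell\subseteq S_{\ell-1}$. The cycle takes time

$$b+\gamma|S_0|+\beta\sum_{\ell}\Bigl|\bigcup_{v\in S_\ell}E_\ell(v)\Bigr|.$$

The first node of $X$ from $u$ onward that is not in $S_L$ becomes the new root. Decoding ends if there is none. Survivors keep their ancestors and execute all their experts, so pruning never changes the output.

**Available information.** Every decoder knows $p$ and the prices, and learns $X$ only by verification. An *oracle* also knows all routes. Let $\mathrm{OPT}_K$ be the least expected total time of an oracle. It is attained by a deterministic oracle that never prunes, and no route predictor can improve on it.

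A *blind* decoder learns routes only during its cycles. It is a *fixed-tree* decoder if always $S_L=S_0$. Its *competitive ratio* is the supremum, over all instances, of its expected total time divided by $\mathrm{OPT}_K$.

## 3 Method

PayGo alternates between cautious base steps and budgeted probes. Section 3.1 defines a probe, Section 3.2 schedules the probes, and Section 3.3 states the guarantees.

### 3.1 Verifying Under a Budget

A probe has a range $m\ge1$, measured in bits, and a budget $B$. At root $u$, let

$$V=\{v:\ p(v\mid u)>2^{-m}\},$$

where $v$ ranges over $u$ and its descendants. Let $x$ be the last node of $X$ in $V$. Each $v\in V$ receives an account with balance $B\Pr[x=v]$. The accounts then buy the following items in order:

1. the pass, at price $b$, needed by $u$;
2. a slot for each node, parents first, at price $\gamma+B/K$, needed by that node;
3. layer by layer, each expert that a live node selects, at price $\beta$, needed by the nodes that select it.

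The *buyers* of an item are the live nodes that need it, together with their live descendants. If their balances cover the price, they pay it in proportion to those balances. Otherwise they forfeit their balances and are deleted.

The nodes alive after the slots form $S_0$, and nothing is run if there are none. The nodes alive after layer $\ell$ form $S_\ell$. The probe *succeeds* if $x$ survives, which happens exactly when the root leaves $V$ or decoding ends.

**Proposition 1.** *A probe takes time at most $B$ and has $|S_0|\le K$. If a set $S$ contains the path from $u$ to each node of $S\cap V$, then*

$$\Pr[x\in S\text{ and the probe fails}]\le \frac{T(S)}{B}+\frac{|S|}{K}.$$

The probe does not know $S$, so it competes with all such sets simultaneously.

The set $V$ need not be built in advance. When the slot of $v$ comes up, the accounts in its subtree hold $B\,p(v\mid u)$ times a factor determined by its ancestors' payments. The drafter therefore expands only nodes that obtain a slot. Each expert then requires one scan of at most $K$ accounts.

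### 3.2 Choosing the Range and the Budget

Assume $K\ge64$, since otherwise autoregressive decoding has constant ratio. Put

$$D=\log K,\qquad \Lambda=\log(1+D),\qquad \varphi(z)=\log\bigl(1+\min(z,D)\bigr).$$

The *gain* of a cycle is $-\log p(\text{new root}\mid\text{old root})$. The final cycle has gain zero.

**Base steps and the clock.** A base step verifies, without pruning, the path $\{v:p(v\mid u)>1/2\}$, cut to at most $K$ nodes. A clock starts at 0 and counts only the time of base steps. Each base step is stamped with the clock value at its start.

For each *level* $j\ge0$, block $i$ is the clock interval $[(i-1)2^j,\,i2^j)$. Let $z_{j,i}$ be the total gain of the cycles stamped in that block. Define $\widehat G_{j,0}=0$ and

$$G_{j,i}=2\varphi(z_{j,i}+z_{j,i-1})-\varphi(z_{j,i})-\varphi(z_{j,i-1}),\qquad \widehat G_{j,i}=\max\bigl(G_{j,i},\ \tfrac12\widehat G_{j,i-1}\bigr).$$

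Both quantities lie in $[0,2\Lambda]$.

**Algorithm 1 (PayGo).** Repeat the following until decoding ends.

1. Make a base step, which moves the clock from $\tau$ to $\tau'$.
2. For all $(j,i)$ with $\tau<i2^j\le\tau'$, in increasing order of $i2^j$ and then of $j$, make *call* $(j,i)$:
   - Set $a=\lfloor\log\max(1,z_{j,i})\rfloor$.
   - Make $3200\lfloor\widehat G_{j,i}\rfloor$ probes, all stamped $i2^j$, each with budget $2^j/\Lambda$ and range $2^a$.
   - After each success, increase $a$ by one. After each failure, replace $a$ by $\max(a-1,0)$.

If the right budget were known, $O(\Lambda)$ probes of this doubling search would typically get past the oracle's current tree. Running a full search at every plausible budget would lose a second factor $\Lambda$. PayGo instead gives a level more probes when progress on its time scale has been uneven. This is affordable because unevenness telescopes across scales.

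**Proposition 2.** *On every text, the budgets of all probes sum to $O(Y)$, where $Y$ is the total time of the base steps.*

Conversely, a level with a sufficient budget either gets past the oracle's tree or makes progress more uneven. In the second case its own allowance grows geometrically, which can continue for only $O(\log\Lambda)$ calls.

### 3.3 Guarantees

**Theorem 1.** *On every instance, PayGo's expected total time is*

$$O(\log\log K\cdot\log\log\log K)\cdot\mathrm{OPT}_K,$$

*with an absolute implied constant.*

**Expert caches.** Now let a decoder keep up to $h$ experts per layer in a cache that starts empty. It may change the cache before each cycle, paying $\beta$ per expert added, and cached experts cost nothing in that cycle. Allowing it to retain a just-loaded expert for free would change times by at most a factor of two. Let $\mathrm{OPT}_{K,h}$ be the optimum of an oracle that chooses both its trees and its cache contents.

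PayGo uses a first-in-first-out cache with $H$ slots per layer, and cached experts are not items. Each uncached expert has a counter. The counter receives all money that probes collect for the expert, including forfeits, and receives $\beta$ when a base step loads it. After each cycle, every expert whose counter has reached $\beta$ is admitted to the cache, and its counter is reset.

**Theorem 2.** *There is an absolute constant $C$ such that, if $h\ge1$ and $H\ge Ch\Lambda\log\Lambda$, PayGo's expected total time is $O(\Lambda\log\Lambda)\cdot\mathrm{OPT}_{K,h}$.*

Appendix A proves both propositions and both theorems.

## 4 Limits of Blind Decoding

We next show that pruning is necessary for such a ratio and that little room for improvement remains. The proofs are in Appendix B.

### 4.1 Fixed Trees

**Theorem 3.** *The best competitive ratio of a blind fixed-tree decoder, deterministic or randomized, is $\Theta(\log K/\log\log K)$.*

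The lower bound needs only one layer and $O(\log K)$ experts. It applies to every selector that works from draft probabilities, measured costs and previously observed routes.

### 4.2 Arbitrary Pruning

**Theorem 4.** *Every blind decoder, even a randomized one, has competitive ratio $\Omega(\log\log K/\log\log\log K)$.*

The construction hides cheap regions at many scales. Learning whether a region is cheap costs a constant fraction of the expected saving.

### 4.3 Scope

The results are asymptotic. The constants are large and unoptimized, and we report no experiments and claim no speedup at SpecFit's $K=8$. The model assumes calibrated probabilities and does not overlap transfers with computation. It also excludes rejection sampling with randomly drawn drafts. The instances of Theorem 4 have very many layers, and the extra cache in Theorem 2 matters when $H$ is comparable to $N$.

## 5 Related Work

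**Cost-aware selection.** The closest work is SpecFit (Cao et al., 2026), whose cost model we adopt. Its throughput bound assumes known routes and independent, identically distributed cycles, and its size-limited selection is NP-hard. EVICT (Pan et al., 2026) and Jafari Kaleibar et al. (2026) size the tree in advance from profiled costs. Amankulov and Mamatin (2026) compute an offline optimum for draft chains as a stochastic shortest path. MoE-Spec (McDanel et al., 2026) caps the experts and so changes the target's computation. We know of no earlier competitive guarantee against a route oracle.

**Pruning during a pass.** ProPD (Zhong et al., 2024), Speculative Streaming (Bhendawade et al., 2024) and FASER (Chen et al., 2026) already drop draft tokens at intermediate layers, using predictions of rejection. Ranjan et al. (2026) find that routes are of little use for such predictions. PayGo reads routes only to learn prices.

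**Online algorithms.** Several ingredients are borrowed. The accounts adapt priceability and the method of equal shares (Peters and Skowron, 2020). Interleaving budgets follows Luby et al. (1993), and the range update is a noisy search in the style of Feige et al. (1994). Base steps follow heavy paths (Sleator and Tarjan, 1983), and telescoping over time scales also appears in selective prediction (Qiao and Valiant, 2019). The hierarchy in Theorem 4 is in the spirit of Meyerson (2005). Comparison with a smaller cache is due to Sleator and Tarjan (1985). Angelopoulos et al. (2025) analyze expert paging for a given request sequence, whereas our decoder chooses its requests.

## 6 Conclusion

With calibrated drafts, advance knowledge of routes is worth a worst-case factor of $\Theta(\log K/\log\log K)$ when trees are fixed before verification. It is worth only $(\log\log K)^{1+o(1)}$ when trees can be pruned during the pass. It remains open to close the $(\log\log\log K)^2$ gap and to decide whether a constant-factor larger cache suffices.

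## Appendix A: Analysis of PayGo

### A.1 Probes and Their Total Cost

**Proof of Proposition 1.** Everything executed has been paid for, and the accounts hold $B$ in total. Each slot costs at least $B/K$, so at most $K$ slots are bought.

The account of $v\in S\cap V$ is charged only for items needed on the path from $u$ to $v$, and this path lies in $S$. No item collects more than its price, even when its buyers forfeit. Hence these accounts lose at most $T(S)+|S|B/K$ in total. A deleted node $v$ has lost its entire initial balance $B\Pr[x=v]$. Summing over the deleted nodes of $S$ and dividing by $B$ gives the bound. ∎

**Proof of Proposition 2.** Let $y(t)$ be the total gain stamped before time $t$, and set

$$I(w)=\int_{\mathbb R}\varphi\bigl(y(t)-y(t-w)\bigr)\,dt.$$

The function $I$ is nondecreasing. All stamps lie in $[0,Y]$, so $I(w)\le(Y+w)\Lambda$.

Fix $w=2^j$ and omit the index $j$. With sums over all integers $i$, put

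$$A=w\sum_i\varphi(z_i),\qquad A'=w\sum_i\varphi(z_i+z_{i-1}).$$

For $t$ in block $i+1$, the window $[t-4w,t)$ contains blocks $i-1$ and $i$. Hence $A'\le I(4w)$.

For $t$ in the second half of block $i$, the window $[t-w/2,t)$ lies in block $i$. For $t$ in the first half, it lies in blocks $i-1$ and $i$. Hence $I(w/2)\le(A+A')/2$. Together these give

$$w\sum_iG_i=2(A'-A)\le4\bigl(I(4w)-I(w/2)\bigr).$$

Only levels with $2^j\le Y$ are called. Their sum telescopes to at most $12\,I(4Y)\le60Y\Lambda$.

Finally, $\widehat G_i\le\sum_{i'\le i}2^{i'-i}G_{i'}$, so $\sum_i\widehat G_i\le2\sum_iG_i$. The budgets therefore total at most $3200\cdot120\,Y$. ∎

### A.2 The Reference Oracle

Fix a deterministic oracle that never prunes, the *reference*, and let $Z$ be its total time. Its cycles divide $X$ into consecutive *segments*. A *phase* consists of our cycles whose roots lie in one segment, and $S^*$ denotes the reference's tree for that segment.

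At our current root $u$, the tree $S^*$ is determined by $u$. Given our history, the rest of $X$ has law $p(\cdot\mid u)$. Let $v^*$ be the last node of $X$ in $S^*$, and put $r=-\log p(v^*\mid u)$. While the phase continues, each cycle reduces $r$ by its gain. A union bound over the possible values of $v^*$ gives

$$\Pr[r\ge t\mid\text{history}]\le|S^*|\,2^{-t}.\tag{2}$$

**Lemma 1.** *If $P_1,P_2,\dots$ are disjoint subpaths of $X$, each meeting at least two segments, then $\sum_iT(P_i)\le2Z$.*

*Proof.* By monotonicity and subadditivity, $T(P_i)$ is at most the reference's time on the segments that $P_i$ meets. The path $P_i$ contains the first or last node of each such segment, so each segment is counted at most twice. ∎

**Lemma 2.** *For $K\ge64$ and $K'=\lfloor K/64\rfloor$, we have $\mathrm{OPT}_{K'}\le128\,\mathrm{OPT}_K$. The same holds with a cache.*

*Proof.* Scan a tree $S$ with $|S|\le K$ from the leaves upward. Mark $v$ if $v$ and the unmarked nodes joined to it from below through unmarked nodes number more than $K'$. These sets are disjoint, so fewer than 64 nodes are marked. Every unmarked component has at most $K'$ nodes.

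Treat marked nodes and unmarked components as separate trees, and verify those that $X$ enters, keeping the cache fixed. There are at most 127 of them, each costing no more than $S$. ∎

For the rest of this appendix, the reference is optimal for the size limit $K'$. Thus $|S^*|\le K/64$.

Call a probe an *error* if it fails and $x\in S^*$. We use two facts.

- If $m\le r$, then $v^*\notin V$, so $x\in S^*$. The probe either succeeds or is an error.
- If $m>r$, then $v^*\in V$, so a success ends the phase.

### A.3 Leaving the Reference's Tree

Fix a level $j$ and omit it from subscripts.

**Lemma 3.** *Suppose that all cycles stamped in blocks $i-1,\dots,i+2$ belong to one phase, and that the phase continues after them. Suppose also that $z_{i-1},\dots,z_{i+2}$ are each at least 1 and sum to at most $D$. Then $\widehat G_i\ge1$. If at most a quarter of the probes in call $(j,i)$ are errors, then $\widehat G_{i+2}\ge16\,\widehat G_i$.*

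*Proof.* For two consecutive blocks with gains $z,z'$, the corresponding value of $G$ is

$$\log\frac{(1+z+z')^2}{(1+z)(1+z')}.$$

Since $z,z'\ge1$, this is at least $\log(9/4)>1$, by the AM–GM inequality. It is also at least $|\log(z/z')|-1$. In particular $\widehat G_i\ge1$.

Put $\lambda_t=\lfloor\log z_t\rfloor$ and $\Gamma=\max(G_{i+1},G_{i+2})>1$. Both $|\lambda_{i+1}-\lambda_i|$ and $|\lambda_{i+2}-\lambda_{i+1}|$ are at most $\Gamma+2\le3\Gamma$.

The call is stamped in block $i+1$. A success gains at least $2^a$, so it requires $a\le\lambda_{i+1}$. Throughout the call, therefore,

$$a\le\mu:=\max(\lambda_i,\lambda_{i+1}+1).$$

The phase outlasts block $i+2$, so $r\ge z_{i+2}$ throughout the call and at its end. Define

$$c=\min(\lfloor\log r\rfloor,\mu),\qquad \psi=3c+|a-c|.$$

The integer $c$ is nonnegative and never increases. Each unit decrease of $c$ lowers $\psi$ by at least 2, so any probe raises $\psi$ by at most 1. A probe that is not an error lowers $\psi$ by at least 1, as the following cases show.

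- If $a>c$, then $c<\mu$, so $2^a>r$. The phase does not end, so the probe fails and $a$ moves toward $c$.
- If $a<c$, then $2^a\le r$. The probe succeeds and $a$ moves toward $c$.
- If $a=c$, the probe again succeeds, so $c\le\lambda_{i+1}<\mu$ and $c=\lfloor\log r\rfloor$. The gain is at least $2^c$, so $c$ decreases. The change in $\psi$ is at most $1-2$.

A call with $n$ probes and at most $n/4$ errors thus lowers $\psi$ by at least $n/2$.

Initially $a=\lambda_i$ and $\psi\le3\mu+(\mu-\lambda_i)$. At the end, $\psi\ge3\min(\lambda_{i+2},\mu)$. Since $\mu-\lambda_i\le3\Gamma+1$ and $\mu-\lambda_{i+2}\le6\Gamma$, we obtain

$$n/2\le21\Gamma+1\le22\Gamma.$$

Now $n\ge1600\,\widehat G_i$, so $\Gamma\ge32\,\widehat G_i$. Finally, $\widehat G_{i+2}\ge\Gamma/2$. ∎

A base step is *crossing* if its path is not contained in $S^*$. A cycle is *$j$-irregular* if it is one of the following:

- a crossing step;
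- a base step that takes time more than $2^j$;
- a level-$j$ probe whose error probability, given the history, exceeds $1/32$.

For a fixed instance, the history determines whether the next cycle is $j$-irregular.

**Lemma 4.** *Start just before any base step, and stop when the phase ends or the next cycle is $j$-irregular. Given the history, the expected time of the base steps before the stop is $O(2^j\log\Lambda)$.*

*Proof.* Let $\tau_0$ be the current clock value and $r_0$ the current value of $r$. Let $i_0$ be the least integer with $(i_0-2)2^j>\tau_0$, and put

$$q=\lfloor\log(2\Lambda)\rfloor+1,\qquad t_1=(i_0+2q)2^j.$$

Consider the $q$ calls with indices $i_0,i_0+2,\dots,i_0+2q-2$. Such a call is *bad* if its errors before the stop exceed a quarter of its scheduled probes.

Given the history at the start of a call with $n$ scheduled probes, the expected number of such errors is at most $n/32$. The call is therefore bad with probability at most $1/8$. By Markov's inequality, more than half of the $q$ calls are bad with probability at most $1/4$. No independence between errors is needed. By (2), $r_0\ge D$ has probability at most $1/64$.

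Suppose that neither event occurs, and that all cycles stamped before $t_1$ are completed without a stop. Consecutive base stamps then differ by at most $2^j$. So each of the blocks $i_0-1,\dots,i_0+2q$ contains a base step. Its path lies in $S^*$ and hence was not cut at $K$ nodes, so it gains at least one bit. The total gain of these blocks is at most $r_0<D$.

Lemma 3 now applies. Across two indices, $\widehat G$ grows by a factor of at least 16 after a call that is not bad. It always shrinks by a factor of at most 4. Hence

$$\widehat G_{i_0+2q}\ge16^{q/2}\,4^{-q/2}=2^q>2\Lambda,$$

which is impossible.

With probability at least $1/2$, therefore, the stop comes before any cycle stamped $t_1$ or later. In every case, the base steps that precede the stop and are stamped before $t_1$ take at most $t_1-\tau_0+2^j\le(2q+4)2^j$. If there has been no stop, repeat the argument from the next base step. The expected number of repetitions is at most two. ∎

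**Proof of Theorem 1.** In a given phase, take the least $j$ with $2^j\ge64\Lambda\,T(S^*)$. By Proposition 1, a level-$j$ probe has error probability at most $1/64+1/64$. A non-crossing base step takes at most $T(S^*)$. The only $j$-irregular cycles are therefore crossing steps.

The text follows the entire path of a crossing step with probability greater than $1/2$, and this ends the phase. So a phase contains at most two crossing steps in expectation. Apply Lemma 4 at the phase's first base step and again after each crossing step. The non-crossing steps of the phase take expected time $O(\Lambda\log\Lambda)\,T(S^*)$. Over all phases, this is $O(\Lambda\log\Lambda)\,\mathbb EZ$.

The expected time of all crossing steps is at most twice the expected time of those whose paths the text follows entirely. Those paths are disjoint, and each meets at least two segments. By Lemma 1, crossing steps take expected time at most $4\,\mathbb EZ$.

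Thus $\mathbb EY=O(\Lambda\log\Lambda)\,\mathbb EZ$. Proposition 2 and Lemma 2 complete the proof. ∎

### A.4 Expert Caches

**Proof of Theorem 2.** We may assume $\beta>0$. Let $c^*$ be the time of the reference's current cycle, including the cache update before it. Then $Z$ is the sum of these times. Proposition 2 and Lemmas 3 and 4 remain valid, since they do not depend on the prices being constant over time.

Let $M$ be the total amount credited to counters. By Proposition 2, $M\le C_1Y$ for an absolute constant $C_1$. Admissions take time at most $M$, so PayGo's total time is $O(Y)$. Let $R$ be the part of $M$ credited to experts while they are in the reference's cache.

*Bounding $R$.* A *stay* is a maximal run of reference cycles in which a given expert is cached. There are at most $Z/\beta$ stays. Assign each of our admissions to the cycle that it follows.

A counter grows by at most $\beta$ per cycle, so it is below $2\beta$ when reset. An expert admitted $t$ times during a stay therefore receives at most $(2t+1)\beta$ in that stay.

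Two admissions of one expert are separated by at least $H$ admissions in its layer. Hence $t\le1+\alpha/H$, where $\alpha$ counts that layer's admissions during the stay. There are at most $M/\beta$ admissions, and each falls in at most $h$ stays of its layer. Summing over stays gives

$$R\le3Z+2(h/H)\,C_1Y.\tag{3}$$

*Bounding $Y$.* Let $W$ be $c^*$ plus the current phase's contribution to $R$, up to and including the coming cycle. The history determines $W$, because a cycle's payments do not depend on the unverified text.

Every expert needed by $S^*$ is either paid for in $c^*$ or held in the reference's cache. So a non-crossing base step takes at most $W$. The proof of Proposition 1 likewise bounds a probe's error probability by $W/B+1/64$.

Let $j(W)$ be the least $j$ with $2^j\ge64\Lambda W$. It is nondecreasing within a phase. While $j(W)=j$, only crossing steps are $j$-irregular. As in Theorem 1, given that the value $j$ is reached, the non-crossing steps made at that value take expected time $O(2^j\log\Lambda)$.

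The sum of $2^j$ over the values reached is at most $256\Lambda$ times the phase's final $W$. These final values sum to at most $Z+R$. Non-crossing steps therefore take expected time $O(\Lambda\log\Lambda)\,\mathbb E[Z+R]$.

Next consider a crossing step that the text follows entirely. Each expert it loads is either in the reference's current cache, or is paid for by the reference in a segment that the step meets. The step's time is thus at most its contribution to $R$ plus the reference's time on those segments. The counting in Lemma 1 then bounds the expected time of all crossing steps by $2\,\mathbb E[2Z+R]$.

Consequently $\mathbb EY\le C_2\Lambda\log\Lambda\cdot\mathbb E[Z+R]$ for an absolute constant $C_2$. Substitute (3) and take $H\ge4C_1C_2h\Lambda\log\Lambda$. This gives $\mathbb EY\le8C_2\Lambda\log\Lambda\cdot\mathbb EZ$, and Lemma 2 completes the proof. ∎

## Appendix B: Limits of Blind Decoding

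Both lower bounds use random routes. It suffices to bound each deterministic decoder's expected time from below and the expectation of $\mathrm{OPT}_K$ from above. For any randomized decoder, some fixed choice of routes then attains the ratio of these bounds. Throughout, $K$ is sufficiently large.

### B.1 Proof of Theorem 3

**Upper bound.** Use an optimal reference with size limit $K$, and put $s=\lceil\sqrt{\log K}\rceil$. At root $u$, verify the tree $U$ of nodes with $p(v\mid u)>1/s$ in the first $\lfloor K/s\rfloor$ levels. It has fewer than $s$ leaves, and hence at most $K$ nodes.

Writing $P_v$ for the path from $u$ to $v$,

$$T(U)\le T(S^*)+\sum_{v\text{ a leaf of }U,\ v\notin S^*}T(P_v).$$

The text follows each $P_v$ with probability greater than $1/s$, and it follows at most one of them. By Lemma 1, these sums total at most $2s\,\mathbb EZ$ in expectation over all cycles.

A cycle that does not end the phase either commits $\lfloor K/s\rfloor$ nodes of $S^*$ or gains at least $\log s$ bits. The first case occurs at most $2s$ times per phase. By (2), $r$ initially has mean at most $\log K+2$. A phase therefore has at most

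$$1+2s+\frac{\log K+2}{\log s}$$

cycles in expectation. The ratio is $O(\log K/\log\log K)$.

**Lower bound.** Let $d=\lfloor\log K\rfloor$, and take a complete binary tree with $d$ levels and uniform probabilities. Set $L=k=\beta=1$ and $\gamma=0$. Each node independently selects one expert: each of $1,\dots,d$ with probability $d^{-2}$, and expert 0 otherwise.

The oracle verifies its root and all descendants reachable through nodes that select expert 0. Each cycle takes at most 3. Every root after the first selects a nonzero expert, and $X$ contains one such node in expectation. The oracle's expected time is at most 6.

A fixed-tree decoder has seen no route at or below its root. A tree with $n$ nodes therefore takes expected time at least

$$1+d\bigl(1-(1-d^{-2})^n\bigr)\ge1+\tfrac12\min(d,n/d).$$

Its expected number of committed nodes is at most $d$, and also at most $\sum_{i\ge0}\min(1,n2^{-i})\le\log n+3$.

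Considering $n\le d^2$ and $n>d^2$ separately, the expected progress of a cycle is at most $2\log d+3$ times its expected time. Committing all $d$ nodes takes expected time at least $d/(2\log d+3)$. ∎

### B.2 Proof of Theorem 4

Put $d=J+2$ and $n=d^J$, where $J$ is the largest integer with $n^{10n}\le K$. Then $J=\Theta(\log\log K/\log\log\log K)$.

Nodes occupy positions $0,\dots,n-1$, and tokens are uniform on $[n^{10}]$. The entire tree has at most $K$ nodes. Set $k=1$ and $\gamma=0$.

**Groups of layers.** A *group* with capacity $s$ and price $c$ assigns each node a key in $[n^{10}]$. It has one layer for each map $f:[n^{10}]\to[s]$, in which a node with key $y$ selects expert $f(y)$. Each expert costs $c/s$ divided by the number of maps. All prices below are rational, so duplicating layers gives every expert the same price $\beta$.

Carrying nodes with $t$ distinct keys through the group costs $c\bigl(1-(1-1/s)^t\bigr)$. This is at most $c\min(1,t/s)$, and it is at least $c/2$ when $t\ge s$. A decoder that prunes within a group pays at least the cost of that group's survivors.

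**Regions.** For $1\le j\le J$, a level-$j$ *region* consists of an *anchor* node at a position $ad^j$ and its descendants at positions below $(a+1)d^j$. Its *barriers* are its non-anchor nodes at positions divisible by $d^{j-1}$. Every node at a positive position is a barrier of exactly one region. In particular, an anchor at a positive position is a barrier of a larger region containing its own.

Independently, each level-$j$ region $Q$ is *open* with probability $q_j=2/(j+2)$ and *closed* otherwise. It has its own uniformly random permutation $\pi$ of $[n^{10}]$ and uniformly random map $\sigma:[n^{10}]\to[n^6]$. Put $g_Q=\pi$ if $Q$ is closed, and $g_Q=\pi\circ\sigma$ if it is open.

For $j=J,J-1,\dots,1$, in this order, the target has the following two groups. Here $y$ is the last token of a barrier of a level-$j$ region $Q$.

| Group | Capacity | Price | Key of that barrier |
|---|---|---|---|
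| Toll $j$ | $n$ | $q_jd^j$ | $y$ |
| Gate $j$ | $n^7$ | $d^j$ | $g_Q(y)$ |

All other nodes have key 1 in these two groups. The prices of all groups sum to at most $4n$.

**The oracle takes expected time $O(n/J)$.** A single node costs at most 5. An entire open level-$j$ region costs $O(q_jd^j)$, because $q_jd^j\ge2$ and its costs are as follows:

- The higher groups see at most two keys and cost at most 8 together.
- Toll $j$ costs at most $q_jd^j$.
- Gate $j$ sees at most $n^6+1$ keys and costs at most 2.
- The lower groups cost at most $4d^{j-1}\le2q_jd^j$ together.

The oracle verifies each maximal open region that $X$ enters in one cycle, and verifies all other nodes singly. For $0\le j\le J$, all regions above level $j$ around a given position are closed with probability

$$\prod_{i=j+1}^{J}\frac{i}{i+2}=\frac{(j+1)(j+2)}{(J+1)(J+2)}.$$

The expected time per position is thus $O\bigl(J^{-2}+\sum_{j=1}^{J}(j/J)^2q_j^2\bigr)=O(1/J)$.

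**A blind decoder takes expected time $\Omega(n)$.** Consider only its first $n$ cycles, and only regions that $X$ enters.

*Tests.* A cycle *tests* a level-$j$ region $Q$ if the barriers of $Q$ that survive toll $j$ have at least $n$ distinct last tokens. That toll then costs at least $q_jd^j/2$. Let $A_Q$ be the event that $Q$ is tested and that its first test occurs in a cycle rooted in $Q$.

Condition on $X$ and on the data of all other regions. Before its first test of $Q$, the decoder can learn at most $n^2$ values of $g_Q$. In the closed case these are uniformly random distinct values. The open case can be coupled to give the same answers unless $\sigma$ has a collision on the queried tokens. A collision has probability at most $n^4/n^6$. Consequently

$$\Pr[A_Q\text{ and }Q\text{ open}]\le q_j\bigl(\Pr[A_Q]+n^{-2}\bigr).$$

A root lies in only one region of each level, so each toll payment serves at most one event $A_Q$. Write $|Q|=d^j$ for the number of positions in $Q$. Since $\sum_Q|Q|=Jn$,

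$$\mathbb E\sum_Q|Q|\,\mathbf 1[A_Q,\ Q\text{ open}]\le2\,\mathbb E[\text{toll time}]+J/n.\tag{4}$$

*Crossings.* A cycle *crosses* a level-$j$ region $Q$ if some barrier of $Q$ that lies on $X$ strictly after the root survives gate $j$. Call the run *lucky* if this ever happens while fewer than $n^7$ children of that barrier's parent survive gate $j$.

Given the routes and the history, pruning is independent of the text beyond the root. A union bound over cycles and positions gives

$$\Pr[\text{lucky}]\le n^2\cdot n^7/n^{10}=1/n.$$

Suppose that the run is not lucky. Every crossing of $Q$ is then a test of $Q$. If $Q$ is closed, the crossing also pays at least $|Q|/2$ at gate $j$.

*Counting positions.* Call $Q$ *won* if it is ever crossed, or if it is open and ever tested. Let $Q$ be a maximal won region.

Every cycle that tests $Q$ is rooted in $Q$. Otherwise the anchor of $Q$ would lie strictly after the root and would have survived its own gate, which comes earlier in the pass. A larger region would then be crossed, contradicting maximality.

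So $A_Q$ holds if $Q$ is open. If $Q$ is closed, then $|Q|$ is at most twice a gate payment of its level, made in a cycle rooted in $Q$. No two regions use the same payment.

A node of $X$ outside all won regions can be committed only as a root. Each cycle has one root and overhead 1. If decoding finishes within $n$ cycles, it follows that

$$n\le\#\text{cycles}+2\cdot\text{gate time}+\sum_Q|Q|\,\mathbf 1[A_Q,\ Q\text{ open}].$$

If decoding does not finish, there are $n$ cycles and the inequality holds as well.

Take expectations over the runs that are not lucky, and apply (4). This gives $n-1\le2\,\mathbb E[\text{time}]+J/n$. The decoder's expected time is therefore at least $(n-2)/2$, and the ratio is $\Omega(J)$. ∎
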